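# Optimal recovery of interaction kernels from steady states of aggregation–diffusion equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A steady state of an aggregation–diffusion equation determines the interaction kernel at every Fourier mode that the state contains. How many of these modes survive a measurement error? Deconvolution theory does not answer this, because the kernel is convolved with a profile that it has itself generated. Here, we determine the decay of the spectrum of that profile on the one-dimensional torus. For almost every analytic kernel with coefficients of order $e^{-ak}$, every even steady state of full period has $k$th coefficient of modulus $\exp(-ak\log^*k+O(k))$ for all $k$, where $\log^*$ is the inverse of the tower function. The optimal error in recovering the kernel from data of accuracy $\varepsilon$ is then $\varepsilon^{(1+o(1))/\log^*(1/\varepsilon)}$. Hölder stability fails at every even steady state of every analytic kernel. For almost every Sobolev or Gevrey kernel, the spectrum decays exponentially and no faster, and the optimal error in a Sobolev class is a negative power of $\log(1/\varepsilon)$.

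## 1. Introduction

Aggregation–diffusion equations describe populations in which random motion competes with pairwise interaction, and they appear in models of chemotaxis, synchronisation and opinion formation [2, 5]. The interaction kernel is seldom measurable, whereas the pattern into which the population settles often is. This has motivated methods that learn the kernel from equilibria alone, for densities [11] and for finite particle systems [7].

Loman, Salmaniw, León Villares, Carrillo and Baker [11] proved that, on the torus, an exactly observed steady state identifies each Fourier coefficient of the kernel for which the corresponding coefficient of the state is nonzero. In their experiments with noisy data, recovery succeeds for some kernels and profiles and fails for others. They suggest that the spectrum of the profile is responsible, and leave a proof open. Their analysis treats this spectrum as given. However, the experimenter cannot choose it, since it is produced by the unknown kernel. We therefore ask how much of itself a kernel reveals through its own steady states.

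Related inference results depend on similar spectral information. For time-dependent data on the torus, Nickl, Pavliotis and Ray [13] obtain polynomial rates when the Fourier coefficients of the initial density are bounded below, and they note that the smoothness of invariant densities hinders deconvolution. Laurindo Monteiro and Oliveira [9] assume that no coefficient vanishes. On the real line, optimal logarithmic rates are known for a semiparametric model [4], and polynomial rates hold under a condition on the transform of the invariant density, which can be verified for certain non-smooth confining potentials [1]. For the forward problem on the circle, Balasubramanian, Banerjee and Rigollet [2] describe any fixed number of modes near a bifurcation point, and find explicit branches for the logarithmic kernel. We are not aware of earlier matching bounds, for a general class of kernels on the torus, on either the high modes of a steady state or the error of recovery from it.

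In this work, we obtain both. The upper bound on the spectrum holds for every analytic kernel. The main difficulty is the lower bound, because the coefficients of a kernel may have either sign and any individual mode of the state can be lost through cancellation. We show that, for almost every kernel, cancellation costs at most a factor $e^{-Ck}$ at mode $k$, for all modes and all even steady states of full period. No smallness, stability or nondegeneracy is assumed. We also prove the same law for the ground states of explicit attractive kernels. These estimates yield the optimal recovery rates, and a precise form of the spectral hypothesis of [11].

## 2. The aggregation–diffusion equation

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals and convolutions over $\mathbb T$ use the normalised measure, and $g_k=\int g(x)e^{-ikx}$ denotes a Fourier coefficient. We consider

$$\partial_tu=\partial_x^2u+\partial_x\big(u\,\partial_x[W*u+V]\big),\qquad x\in\mathbb T.$$

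A *kernel* $W\in L^2(\mathbb T)$ is real and even, has mean zero, and includes the interaction strength. We write $J_k=-W_k$. The potential $V$ is a known real trigonometric polynomial of mean zero, possibly zero. Following [5, 11], a *steady state* is a real fixed point $u\in L^2(\mathbb T)$ of

$$\mathcal T_Wu=U(-W*u-V),\qquad U(f)=\frac{e^f}{Z(f)},\qquad Z(f)=\int e^f.$$

Its *field* $f=-W*u-V$ satisfies

$$u=U(f),\qquad f_k=J_ku_k-V_k.\tag{2.1}$$

For $y\ge0$, let $\mathcal A_y$ be the Banach algebra with norm $\|g\|_y=\sum_k|g_k|e^{|k|y}$. Every steady state has $|u_k|\le1$ and $\|f\|_0\le\|W\|_{L^2}\|u\|_{L^2}+\|V\|_0$, and $Z(f)\ge1$ by Jensen's inequality.

We measure the smoothness of kernels with the weights $\sigma_k=k^{-s}e^{-ak^\gamma}$, $s\ge0$, in three regimes: *Sobolev* ($a=0$, $s\ge1$), *Gevrey* ($a>0$, $0<\gamma<1$) and *analytic* ($a>0$, $\gamma=1$). We put $a_*=a$ in the analytic regime and $a_*=0$ otherwise.

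**Definition 2.1 (Classes of kernels).** A kernel is *$a$-analytic*, where $a>0$, if $|W_k|\le Kk^Ke^{-ak}$ for some $K$ and all $k\ge1$. It is *of type $\sigma$* if $K^{-1}k^{-K}\le|W_k|/\sigma_k\le Kk^K$ for some $K$ and all $k\geq 1$. A *random kernel* has $W_k=\sigma_k\xi_k$ for $k\ge1$, where the $\xi_k$ are independent and identically distributed, with finite fourth moment and a bounded density that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$.

Centred Gaussian coefficients are allowed, as are coefficients uniform on an interval containing zero. By the Borel–Cantelli lemma, almost surely $k^{-2}\le|\xi_k|\le k^{1/2}$ for large $k$. Hence a random kernel is almost surely of type $\sigma$.

We will express the high modes of a steady state in terms of its low modes. This is a Lyapunov–Schmidt reduction; a similar contraction is used in [3]. Fix integers $M\ge1$ and $N\ge\max(1,\deg V)$, and set

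$$\rho=1/N,\qquad B=3e^{3M+1},\qquad r=1/(8B).$$

Let $\zeta$ be a real trigonometric polynomial of mean zero and degree at most $N$, with $\|\zeta\|_0<M$. Let $H=(H_j)_{j>N}$ belong to the space $c_0$ of complex null sequences, with $\|H\|_\infty<r$. It acts on functions by $(Hg)_j=H_{|j|}g_j$ for $|j|>N$, and $(Hg)_j=0$ otherwise.

**Proposition 2.2.** *The equation $h=HU(\zeta+h)$ has a unique solution with $\|h\|_0\le1/4$. The function $u[\zeta,H]=U(\zeta+h)$ has the following properties.*

*(a) It is real analytic in $(\zeta,H)$ and holomorphic in $H$, and $\|u[\zeta,H]\|_\rho\le B$. It is real if $H$ is real, and even if $\zeta$ is even.*

*(b) $\|u[\zeta,\tilde H]-u[\zeta,H]\|_0\le8B\,\|(\tilde H-H)u[\zeta,H]\|_0$.*

*(c) Suppose that $\zeta$ is even, $H_j=0$ for $j>D$, and $k,l>D\ge N$. Then, with $C$ depending only on $M$,*

$$\Big|\frac{\partial u_k}{\partial H_l}-u_lu_{k-l}\Big|\le C|u_l|e^{-\rho(l-D)}.$$

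*(d) Let $u$ be a steady state with $\|f\|_0<M$. For all large $N$ we have $u=u[\zeta,H]$, where $\zeta=\sum_{|j|\le N}f_je^{ijx}$ and $H=(J_j)_{j>N}$.*

*Proof.* Let $y\in\{0,\rho\}$ and $\|h\|_y\le1/2$. Since $\zeta$ is real,

$$|Z(\zeta+h)|\ge(2-e^{1/2})Z(\zeta)\ge1/3.$$

Also $\|\zeta\|_y\le eM$, so $\|U(\zeta+h)\|_y\le B$. By Cauchy's estimate, the derivative $U'$ has norm at most $4B$ on $\mathcal A_y$ when $\|h\|_y\le1/4$. Thus $h\mapsto HU(\zeta+h)$ is a $\frac12$-contraction of that ball, for both values of $y$. Uniqueness and the analytic implicit function theorem give (a).

Subtracting two fixed-point equations gives $\|\tilde h-h\|_0\le2\|(\tilde H-H)u\|_0$, and hence (b). For (c), put $\phi=2\cos lx$. Differentiation yields

$$\frac{\partial u}{\partial H_l}=u_l\Big(U'\phi+U'(I-HU')^{-1}HU'\phi\Big),\qquad (U'\phi)_j=u_{j-l}+u_{j+l}-2u_ju_l.$$

The multiplier $H$ retains only modes $|j|\le D$, so $\|HU'\phi\|_0\le Ce^{-\rho(l-D)}$ by (a). The terms $u_{k+l}$ and $u_ku_l$ obey the same bound, which proves (c). Finally, (d) follows from uniqueness, since $\|f-\zeta\|_0$ and $\sup_{j>N}|J_j|$ tend to zero as $N\to\infty$. ∎

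## 3. The spectrum of a steady state

Let $T_0=1$, $T_{n+1}=2^{T_n}$ and $\log^*x=\min\{n\ge0:T_n\ge x\}$. Our aim is to establish the law

$$|u_k|=\exp\big(-a_*k\log^*k+O(k)\big),\tag{3.1}$$

which includes the assertion that $u_k\neq0$. Unless stated otherwise, constants may depend on the kernel and the steady state.

**Theorem 3.1.** *The following hold.*

*(i)* **Upper bound for every kernel.** *Every steady state satisfies $|u_k|\le Be^{-\rho k}$ for some $B,\rho>0$. If $W$ is $a$-analytic, there is $C=C(a,K,V)$ such that all its steady states satisfy*

$$|u_k|\le\exp(-ak\log^*k+Ck),\qquad k\ge1.$$

*(ii)* **Sharpness for every kernel of type $\sigma$.** *If $W$ is of type $\sigma$, every non-constant steady state satisfies Equation (3.1) along an infinite sequence of modes.*

*(iii)* **All modes, for almost every kernel.** *For a random kernel, almost surely, every even steady state of minimal period $2\pi/p$ satisfies Equation (3.1) for all positive multiples $k$ of $p$.*

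*(iv)* **All modes, for attractive ground states.** *Let $V=0$, and let $W$ be of type $\sigma$ with $J_1>1$ and $J_1>J_2>\dots>0$. Let $u$ be a steady state that minimises*

$$\mathcal F(v)=\int v\log v-\sum_{k\ge1}J_k|v_k|^2$$

*among continuous probability densities. Then a translate of $u$ is even, and Equation (3.1) holds for all $k\ge1$.*

In part (iii), the remaining modes vanish by periodicity, so symmetry is almost surely the only reason for a mode to be absent. The minimisers in part (iv) exist, and are steady states, whenever $W\in H^1$ [5]. Examples are the Poisson kernel, $J_k=\kappa e^{-ak}$ with $\kappa>e^a$, and the chemotactic kernel, $J_k=\kappa/(1+k^2)$ with $\kappa>2$.

Informally, $\log^*$ arises as follows. Convolution with an analytic kernel shifts growth by a distance $a$ in the imaginary direction, and Equation (2.1) then exponentiates it. At height $an$ the steady state is therefore a tower of $n$ exponentials, and its $k$th coefficient is determined at the height where this tower reaches $k$.

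### 3.1. Proof of Theorem 3.1

The lower bounds use three lemmas, which are stated and proved in the Supplementary Information. For a field $f$ we write

$$\mu(y)=\sup_{j\ge1}|f_j|e^{jy}\in[0,\infty].$$

#### (i) Upper bound for every kernel

The first claim follows from Proposition 2.2(a),(d). Let $W$ be $a$-analytic. Since $|u_k|\le1$, the norm $\|f\|_0$ is bounded in terms of $a,K,V$. Since $\|u\|_y\le\exp\|f\|_y$, Equation (2.1) gives

$$\|f\|_{y+a-\eta}\le\|V\|_{y+a}+C\eta^{-K}\exp\|f\|_y,\qquad0<\eta<a.$$

Put $y_0=0$, $y_{n+1}=y_n+a(1-2^{-n-1})$ and $x_n=\|f\|_{y_n}$. Then $a(n-1)\le y_n\le an$ and $x_{n+1}\le\exp(x_n+C(n+1))$. As $\log2>1/4$, induction gives $x_n\le T_{n+m}/4$ for a sufficiently large $m=m(a,K,V)$.

If $n=\log^*k-m-1\ge0$, then $x_n\le k$, and so

$$|u_k|\le e^{x_n-ky_n}\le\exp\big(k-ak(\log^*k-m-2)\big).$$

For the remaining $k$, use $|u_k|\le1$.

#### (ii) Sharpness for every kernel of type $\sigma$

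Since $f\ne0$, Lemma S1 with $D=\infty$ gives $\mu(a_*n+C)\ge T_n$ for all $n$. Choose $k_n$ with $|f_{k_n}|e^{k_n(a_*n+C)}\ge T_n/2$. The coefficients of $f$ are bounded, so for large $n$ we have $k_n\ge T_{n-2}$, and hence $n\le\log^*k_n+2$. Moreover, for large $n$,

$$|u_{k_n}|=|f_{k_n}|/|J_{k_n}|\ge e^{-k_n(a_*n+C)}.$$

Together with (i), this proves (ii).

#### (iii) All modes, for almost every kernel

If $u$ is even with period $2\pi/p$, then so is $V$, by Equation (2.1). In that case $u(x/p)$ is a steady state for the potential $V(x/p)$ and the coefficients $(W_{pk})_k$. These define a random kernel with $a_*$ replaced by $pa_*$. It therefore suffices to prove the lower bound for $p=1$ and even $V$.

We first treat the low modes of the field as free parameters. Fix $M,N$ and put $H=(J_j)_{j>N}$. In Steps 1–3, "almost surely" refers to almost every outcome in the event $\|H\|_\infty<r/16$. Let $H^D$ be $H$ with the entries $j>D$ replaced by zero. We identify an even $\zeta$ with $(\zeta_1,\dots,\zeta_N)\in\mathbb R^N$.

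*Step 1: a crude bound.* The entire functions

$$F_m(z)=\int\exp\Big(2\cos x+2\sum_{j=1}^Nz_j\cos jx\Big)\cos mx,\qquad m\ge0,$$

are bounded on bounded sets, uniformly in $m$, and $F_m(0)\ge1/m!$. In particular, each is nonzero almost everywhere on $\mathbb R^N$. Apply Lemma S3 on the polydisc of radius $16(M+1)$, with $X$ uniform on $[-M-1,M+1]^N$, $R=16$, $L=m^2$ and $\theta=m^{-4}$. By Borel–Cantelli, $|F_m|\ge e^{-Cm^2\log m}$ for large $m$, almost everywhere in this cube. Thus almost every even $\zeta$ satisfies $\zeta_1\ne0$ and

$$\min_{0\le m\le D}|u_m[\zeta,0]|\ge2Be^{-D^3}\quad\text{for all large }D.$$

Fix such a $\zeta$. For each $0\le m\le D$, apply Lemma S3 to $z\mapsto u_m[\zeta,z]$, with $X=(J_j)_{N<j\le D}$, $R=16$, $L=D^3$ and $\theta=D^{-7}$. The total failure probability is at most $18D^{-2}$. Hence, almost surely,

$$\min_{0\le m\le D}|u_m[\zeta,H^D]|\ge e^{-D^4}\quad\text{for all large }D.\tag{3.2}$$

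*Step 2: mode $k$ responds to a nearby coefficient of the kernel.* Let $k$ be large and $D=\lfloor k^{1/5}\rfloor$. The field $\zeta+h$ of $u[\zeta,H^D]$ is a real trigonometric polynomial of degree at most $D$. Its $\mathcal A_0$-norm is at most $M+1$, and its first coefficient is $\zeta_1$. Lemma S1 gives

$$\mu(a_*\log^*k+C)\ge D^6>k+1.$$

By Proposition 2.2(a), the $k$th Fourier partial sum of $u[\zeta,H^D]$ is at least $e^{-2M-2}-Be^{-\rho k}$. Lemma S2 therefore applies. If $l$ is the first index in $[k-D,k+D]$ that maximises $|u_l[\zeta,H^D]|$, then

$$|u_l[\zeta,H^D]|\ge\exp(-a_*k\log^*k-Ck).$$

By Proposition 2.2(c) and Equation (3.2), almost surely and for all large $k$,

$$\Big|\frac{\partial u_k}{\partial H_l}[\zeta,H^D]\Big|\ge|u_l[\zeta,H^D]|\big(e^{-D^4}-Ce^{-\rho(k-2D)}\big)\ge\exp(-a_*k\log^*k-C'k).\tag{3.3}$$

The constant $C'$ may be random, but it does not depend on $k$.

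*Step 3: removing the truncation.* Condition on $H^D$, which determines $l$. Put $X=(J_j)_{D<j\le k^2}$ and $F(z)=u_k[\zeta,H^D+z]$, where $z$ has the same index set as $X$. The density of $J_l$ is at most $C/\sigma_l$, so the conditional probability that

$$|F'(0)X|<k^{-2}\sigma_l\,|\partial_lF(0)|$$

is at most $Ck^{-2}$. Since $\sigma_l\ge e^{-Ck}$, Equation (3.3) and Borel–Cantelli show that, almost surely, there is a positive integer $C_1$ such that

$$|F'(0)X|\ge2Be^{-L_k}\quad\text{for large }k,\qquad L_k:=k(a_*\log^*k+C_1).$$

Set $R_k=D^{1/4}$ if $a_*=0$, and $R_k=e^{aD/2}$ otherwise. Almost surely, $\|X\|_\infty\le\sup_{j>D}j^{1/2}\sigma_j\le r/R_k$ for large $k$. In both cases,

$$L_k\log k/\log R_k=O(k).$$

For each fixed integer $C_1$, apply Lemma S3 conditionally on $H^D$, with $L=L_k$, $R=R_k$ and $\theta=k^{-6}$. The failure probabilities are at most $9L_kk^{-4}$, which is summable. There are countably many choices of $C_1$, so almost surely $|F(X)|\ge\exp(-a_*k\log^*k-Ck)$ for large $k$. By Proposition 2.2(a),(b), $|u_k[\zeta,H]-F(X)|\le Ce^{-\rho k^2}$. Thus $u_k[\zeta,H]$ obeys a bound of the same form.

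*Step 4: zero sets.* Let $G$ be real analytic, and not identically zero, on a convex open subset of $\mathbb R^n\times c_0(\mathbb R)$. We claim that its zero set is null for the product of Lebesgue measure and the law of $H$.

Finitely supported sequences are dense in $c_0$, so at every point some coordinate partial derivative of $G$, of some order, is nonzero. The zeros are therefore covered by the countably many sets $\{\partial^\alpha G=0,\ \partial_j\partial^\alpha G\ne0\}$. Each meets every line in direction $j$ in a countable set, and is null by Fubini's theorem.

By Step 1, this applies to each $u_k[\zeta,H]$. Combining it with Step 3, we find that for almost every pair $(\zeta,H)$ with $\|H\|_\infty<r/16$ there is $C$ such that

$$|u_k[\zeta,H]|\ge\exp(-a_*k\log^*k-Ck)\quad\text{for all }k\ge1.\tag{3.4}$$

*Step 5: from fields to kernels.* Let $u$ be an even steady state of minimal period $2\pi$. By Proposition 2.2(d), we can choose $M,N$ so that $u=u[\zeta,H]$, $\|H\|_\infty<r/16$, and

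$$A=\{1\le j\le N:u_j\ne0\}$$

has greatest common divisor one. There are countably many triples $(M,N,A)$, so we may fix one. For $1\le j\le N$, Equation (2.1) gives

$$\zeta_j=-V_j\quad(j\notin A),\qquad J_j=\frac{\zeta_j+V_j}{u_j[\zeta,H]}\quad(j\in A).$$

For fixed $H$, this expresses $(J_j)_{j\in A}$ as a smooth function of $\zeta_A=(\zeta_j)_{j\in A}$ on an open subset of $\mathbb R^A$. Such a map takes null sets to null sets. Moreover, $(J_j)_{j\in A}$ has a density and is independent of $H$. Given any null Borel set of pairs $(\zeta_A,H)$, it follows that almost surely no steady state with this triple corresponds to a pair in that set. The exceptional event is a projection of a Borel set, and is therefore measurable for the completed measure.

If $A=\{1,\dots,N\}$, we apply this to the set where Equation (3.4) fails, and the proof is complete.

Otherwise, choose $l\in\{1,\dots,N\}\setminus A$, so that $u_l[\zeta,H]=0$. By Step 4, this case has probability zero provided that $\zeta_A\mapsto u_l[\zeta,0]$ is not identically zero. Suppose that it is, and define on $[0,\pi]$

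$$d\nu=\exp\Big(-2\sum_{j\le N,\ j\notin A}V_j\cos jx\Big)\cos lx\,dx,\qquad\Gamma(x)=(\cos jx)_{j\in A}.$$

The image of $\nu$ under $\Gamma$ has compact support and its Laplace transform vanishes on an open set, so it is the zero measure.

Now let $\Gamma(x)=\Gamma(x')$ with $x\notin\pi\mathbb Q$. Then $jx'\equiv\pm jx \pmod{2\pi}$ for every $j\in A$. Opposite signs at $j_1,j_2$ would give $2j_1j_2x\equiv0$, so the signs agree, and $\gcd A=1$ gives $x'=x$. Hence, for each closed interval $I$, the set $\Gamma^{-1}(\Gamma(I))\setminus I$ is countable, and $\nu(I)=0$. This contradicts $\nu\ne0$, and proves (iii).

#### (iv) All modes, for attractive ground states

Since $\mathcal F(1+2t\cos x)=(1-J_1)t^2+O(t^3)$, the minimiser is not constant. If it had period $2\pi/p$ with $p>1$, then $u(x/p)$ would have the same entropy and a smaller value of $\mathcal F$. Thus the frequencies present in $f$ generate $\mathbb Z$.

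We next use the majorant argument of Hardy and Littlewood [8]. For a real mean-zero $g\in\mathcal A_0$ with $\sum_{k\ge1}|g_k|^2/J_k<\infty$, the density $v=U(g)$ satisfies

$$\mathcal F(v)=\sum_{k\ge1}\frac{|g_k|^2}{J_k}-\log Z(g)-\sum_{k\ge1}\frac{|g_k-J_kv_k|^2}{J_k}.$$

The last sum vanishes for $g=f$. If $f^\#$ has coefficients $|f_k|$, minimality therefore gives $Z(f)\ge Z(f^\#)$. On the other hand,

$$Z(f)=\sum_{n\ge0}\frac1{n!}\sum_{k_1+\dots+k_n=0}f_{k_1}\cdots f_{k_n}.$$

Every product in this sum must thus be nonnegative, so $k\mapsto f_k/|f_k|$ extends from the frequencies of $f$ to a character of $\mathbb Z$. After a translation, $f_k\ge0$ for all $k$. Then $u$ is even, and all $u_k$ are positive. In particular $f_1>0$.

Put $\lambda(k)=-k^{-1}\log u_k\ge0$. If $k=mj+n$ with $j\ge2$ and $0\le n<j$, retaining one term of $e^f$ gives $Z(f)u_k\ge f_j^mf_1^n/(m!\,n!)$. Hence, for large $k$ and $2\le j<k$,

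$$\lambda(k)\le\lambda(j)+\frac{\log(k/J_j)}{j}+\frac{Cj\log k}{k}.$$

Choose $j=\lceil\sqrt k\rceil$ if $a_*=0$, and $j=\lceil(\log k)^2\rceil$ otherwise. Then

$$\lambda(k)\le\lambda(j)+a_*+C/\log k,\qquad\log j\le\tfrac23\log k.$$

Iterate until the index falls below a fixed threshold. The errors are dominated by a geometric series. In the analytic case, one step takes an index at most $T_{n+1}^3$ to an index at most $T_n^3$ for large $n$, so there are at most $\log^*k+C$ steps. Thus $\lambda(k)\le a_*\log^*k+C$. Together with (i), this completes the proof of Theorem 3.1. ∎

## 4. Practical identifiability of the interaction kernel

We now ask how different two kernels can be when their steady states agree up to the measurement error. Some prior smoothness is needed. Let $\tau_k=k^{-\beta}$ or $\tau_k=e^{-bk}$, with $\beta,b>0$, and put $\|Q\|_{(\tau)}^2=\sum_{k\ne0}|Q_k|^2/\tau_{|k|}^2$. As is customary in optimal recovery (compare [6]), we measure the error by a modulus of continuity.

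**Definition 4.1 (Recovery error).** Let $u$ be a steady state of $W$. The *recovery error* $\omega(\varepsilon)$ is the supremum of $\|Q\|_{L^2}$ over all kernels $Q$ with $\|Q\|_{(\tau)}\le1$ such that $W+Q$ has a steady state $v$ with $\|v-u\|_{L^2}\le\varepsilon$.

**Theorem 4.2.** *Let $u$ be an even steady state of $W$. Write $\ell=\log(1/\varepsilon)$ and $\ell^*=\log^*(1/\varepsilon)$. The following hold as $\varepsilon\to0$.*

*(i)* **Failure of Hölder stability.** *If $W$ is $a$-analytic and $\tau_k=e^{-bk}$, then $\omega(\varepsilon)\ge\varepsilon^{b/(a\ell^*-C)}$. In particular, $\omega(\varepsilon)/\varepsilon^\theta\to\infty$ for every $\theta>0$.*

*(ii)* **Optimal rates for analytic kernels.** *If Equation (3.1) holds for all $k\geq 1$ with $a_*=a>0$, then*

$$\omega(\varepsilon)=\varepsilon^{\,b/(a\ell^*+O(1))}\ \text{ for }\tau_k=e^{-bk},\qquad\omega(\varepsilon)\asymp(\ell^*/\ell)^\beta\ \text{ for }\tau_k=k^{-\beta}.$$

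*(iii)* **Optimal rate for Sobolev and Gevrey kernels.** *If Equation (3.1) holds for all $k\geq1$ with $a_*=0$, then $\omega(\varepsilon)\asymp\ell^{-\beta}$ for $\tau_k=k^{-\beta}$.*

By Theorem 3.1, parts (ii) and (iii) apply, for almost every kernel, to every even steady state of minimal period $2\pi$. They also apply to attractive ground states. For the matching prior $b=a$, the exponent in part (ii) is $1/(\ell^*+O(1))$. Its leading order depends neither on the width of analyticity, nor on the interaction strength, nor on the state observed.

### 4.1. Proof of Theorem 4.2

We first show that, for every even steady state, all $\varepsilon\le1$ and all large $k$,

$$\omega(\varepsilon)\le\tau_k+\frac{C\varepsilon}{\min_{1\le j<k}|u_j|},\qquad\text{and}\qquad\omega(\varepsilon)\ge\frac{\tau_k}2\ \text{ if }|u_k|\le\varepsilon.\tag{4.1}$$

For the upper bound, let $Q,v$ be as in Definition 4.1, and let $g$ be the field of $v$. The norms $\|W+Q\|_{L^2}$ and $\|v\|_{L^2}$ are uniformly bounded. Hence $g$ is uniformly bounded, and $u,v\ge c>0$. Now $f-g$ is the mean-zero part of $\log u-\log v$, and

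$$Q*u=f-g-(W+Q)*(v-u).$$

Thus $\|Q*u\|_{L^2}\le C\varepsilon$, which controls the modes $|j|<k$ of $Q$. The other modes contribute at most $\tau_k$.

For the lower bound, write $u=u[\zeta,H]$ with $\|H\|_\infty<r/2$. If $u_j=0$ for some $1\le j\le N$, take $Q=\tau_j\cos jx$ and $v=u$. Otherwise, let $\tilde H$ be obtained by adding $\tau_k/2$ to $H_k$, and put $v=u[\zeta,\tilde H]$. For large $k$, Proposition 2.2 shows that $v$ is real and even, with

$$\|v-u\|_0\le8B\tau_k|u_k|\le\varepsilon.$$

Define $\tilde J_j=J_ju_j/v_j$ for $1\le j\le N$, and $\tilde J_j=\tilde H_j$ for $j>N$. By Equation (2.1), $v$ is an exact steady state of the kernel $W+Q$ with coefficients $-\tilde J_j$. The first $N$ coefficients of $Q$ tend to zero as $k\to\infty$. Hence $\|Q\|_{(\tau)}^2=\frac12+o(1)$, while $\|Q\|_{L^2}\ge\tau_k/\sqrt2$. This proves Equation (4.1).

To obtain the lower bounds in (i) and (ii), take $k=\lceil\ell/(a\ell^*-C_1)\rceil$. For small $\varepsilon$ we have $\log^*k\ge\ell^*-3$. Theorem 3.1(i), or Equation (3.1), then gives $|u_k|\le\varepsilon$ if $C_1$ is large. In (iii), take $k=\lceil C_1\ell\rceil$ and use $|u_k|\le Be^{-\rho k}$.

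For the upper bounds, take $k=\lfloor\ell/(a_*\ell^*+C_2)\rfloor$. Equation (3.1) gives $\varepsilon/|u_j|\le e^{-(C_2-C)k}$ for $j<k$, and this is $O(\tau_k)$ if $C_2$ is large.

Substituting these values of $k$ in Equation (4.1) gives the stated rates. For $\tau_k=e^{-bk}$, constant factors are absorbed into the exponent because $\ell/(\ell^*)^2\to\infty$. ∎

Observing more steady states does not remove the obstruction for the fixed-point loss used in [11]. Let $W$ be $a$-analytic, and let $Q=\tau_k\cos kx$ with $k$ as in the proof of (i). The bounds on $\|f\|_0$ and $|u_k|$ in Theorem 3.1(i) and its proof are uniform, and $\|Q*u\|_\infty\le\tau_k|u_k|$. Therefore, for small $\varepsilon$,

$$\|\mathcal T_{W+Q}u-u\|_{L^2}\le C\tau_k|u_k|\le\varepsilon$$

for all steady states $u$ of $W$ simultaneously, whether or not they are even.

## 5. Discussion

We have shown that the smoothness of a typical kernel fixes the amount of information in its steady states. At accuracy $\varepsilon$, an even state of full period resolves of order $\log(1/\varepsilon)$ modes of a Sobolev or Gevrey kernel. For an analytic kernel the number is

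$$\frac{\log(1/\varepsilon)}{a\log^*(1/\varepsilon)+O(1)}.$$

If the state decayed only as fast as the kernel, Equation (4.1) would give Hölder stability. The extra decay created by self-consistency is what rules this out.

Equation (4.1) confirms the spectral hypothesis of [11] for even states and worst-case errors. Its asymptotic consequences should be read with care, however, since $\log^*(1/\varepsilon)\le5$ whenever $\varepsilon\ge2^{-65536}$. At experimental noise levels the $O(1)$ term matters, and this term does depend on the observed state. For the same reason, a numerical study is unlikely to distinguish the analytic rate from a Hölder law.

Several cases remain open. Evenness enters Theorem 3.1(iii) through the equality of dimensions in Step 5, and for other steady states we obtain only parts (i) and (ii). For entire kernels, such as the wrapped Gaussian, Hölder stability still fails, but we have not determined the optimal rate. Finally, we have taken the external potential to be a known trigonometric polynomial. Results on the real line [1] suggest that a deliberately non-smooth potential could restore polynomial rates.

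## References

[1] C. Amorino, D. Belomestny, V. Pilipauskaitė, M. Podolskij, and S.-Y. Zhou. Polynomial rates via deconvolution for nonparametric estimation in McKean–Vlasov SDEs. arXiv:2401.04667.

[2] K. Balasubramanian, S. Banerjee, and P. Rigollet. On the structure of stationary solutions to McKean–Vlasov equations with applications to noisy transformers. arXiv:2510.20094.

[3] S. Banerjee. Metastability and sharp propagation-of-chaos thresholds for mean-field interacting diffusions on the circle. arXiv:2610.08755.

[4] D. Belomestny, V. Pilipauskaitė, and M. Podolskij. Semiparametric estimation of McKean–Vlasov SDEs. arXiv:2107.00539.

[5] J. A. Carrillo, R. S. Gvalani, G. A. Pavliotis, and A. Schlichting. Long-time behaviour and phase transitions for the McKean–Vlasov equation on the torus. *Arch. Ration. Mech. Anal.*, 235:635–690, 2020.

[6] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 19:633–667, 1991.

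[7] B. Hao, M. Maggioni, and M. Zhong. Learning interaction kernels from collective steady states. arXiv:2609.12004.

[8] G. H. Hardy and J. E. Littlewood. Notes on the theory of series (XIX): a problem concerning majorants of Fourier series. *Quart. J. Math.*, 6:304–315, 1935.

[9] A. Laurindo Monteiro and R. I. Oliveira. Nonparametric inference on Fokker-Plank and McKean-Vlasov models. arXiv:2606.14514.

[10] B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.

[11] T. E. Loman, Y. Salmaniw, A. León Villares, J. A. Carrillo, and R. E. Baker. Learning functional components of partial differential equation models from data using neural networks. arXiv:2602.13174.

[12] F. Nazarov, M. Sodin, and A. Volberg. Local dimension-free estimates for volumes of sublevel sets of analytic functions. *Israel J. Math.*, 133:269–283, 2003.

[13] R. Nickl, G. A. Pavliotis, and K. Ray. Bayesian nonparametric inference in McKean–Vlasov models. arXiv:2404.16742.

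# Supplementary Information

## S1. Growth of the field

The first lemma shows that the field grows like a tower, even when the kernel is truncated.

**Lemma S1.** *Let $W$ be of type $\sigma$, and fix $M,N\ge1$ and $c>0$. There is $C$ with the following property. Let $D\in\mathbb N\cup\{\infty\}$, and let $f$ be real with mean zero, $\|f\|_0\le M$ and $\mu(0)\ge c$. Suppose that $u=U(f)$ satisfies $f_j=J_ju_j$ for $N<j\le D$.*

*If $D=\infty$, then $\mu(a_*n+C)\ge T_n$ for all $n$. If $C\le D<\infty$, then $\mu(a_*\log^*D+C)\ge D^6$.*

*Proof.* Let $y\ge0$ and $0<\eta\le1$, and suppose that $\mu':=\mu(y+a_*+2\eta)<\eta^2D/2$. Then $\|f\|_{y+\eta}\le2\mu'/\eta<\eta D$. For finite $D$ it follows that

$$\sum_{|j|>D}|u_j|e^{|j|y}\le e^{-\eta D}\exp\|f\|_{y+\eta}\le1.$$

Since $W$ is of type $\sigma$, there are $C_1$ and $q\ge1$ such that

$$\sum_{N<|j|\le D}|u_j|e^{|j|y}\le2\mu'\sum_{j\ge1}\frac{e^{-(a_*+2\eta)j}}{|J_j|}\le\mu'\exp(C_1\eta^{-q}).$$

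For a lower bound we use Carathéodory's argument [10]. The function $\phi(x)=\operatorname{Re}f(x+iy)$ has mean zero and coefficients $f_j\cosh jy$. The function $\max\phi-\phi$ is nonnegative, so its coefficients are bounded by its mean. Hence $\max\phi\ge\mu(y)/2$. As $Z(f)\le e^M$, we obtain

$$e^{\mu(y)/2-M}\le\|u\|_y\le(2N+2)e^{Ny}+\mu'\exp(C_1\eta^{-q}).\tag{S1.1}$$

Given $y_0\ge0$, put $y_{n+1}=y_n+a_*+2^{1-n}$ and $m_n=\mu(y_n)$, so that $y_n\le y_0+a_*n+4$. Equation (S1.1) with $\eta=2^{-n}$ gives a constant $C_2$, independent of $y_0,n,D$, such that

$$m_n\ge C_2(2^{qn}+y_0)\quad\Longrightarrow\quad m_{n+1}\ge\min\big(4^{-n}D/2,\ e^{m_n/4}\big).\tag{S1.2}$$

Let $t_0=ce^{y_0}\le m_0$ and $t_{n+1}=e^{t_n/4}$. Fix $y_0$ so large that $t_0\ge\max(16,C_2(1+y_0))$ and $e^{t/4}\ge2^qt$ for $t\ge t_0$. By induction,

$$t_n\ge\max\big(16T_n,\ C_2(2^{qn}+y_0)\big).$$

If $D=\infty$, Equation (S1.2) gives $m_n\ge t_n$, which proves the first claim.

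Let $D$ be finite and large. For all $n\le\log^*D$ we have $4^{-n}D/2\ge D^{2/3}$ and $C_2(2^{qn}+y_0)\le D^{1/3}$. Equation (S1.2) and the monotonicity of $\mu$ give $m_n\ge\min(t_n,D^{2/3})$ in this range. The first index $n$ with $m_n\ge D^{1/3}$ is therefore at most $\log^*D$, and Equation (S1.2) gives $m_{n+1}\ge D^{2/3}$. Also $\mu(y_{n-1})<D^{1/3}$, where $y_{-1}=0$.

The function $\log\mu$ is convex, and it increases by at least $\frac13\log D$ over an interval of length $\Delta=y_{n+1}-y_{n-1}\le y_0+2a_*+4$. Hence $\mu(y_{n+1}+16\Delta)\ge D^6$. ∎

## S2. Blocks of consecutive coefficients

The second lemma converts growth of a polynomial field into a large coefficient near a prescribed mode.

**Lemma S2.** *Let $f$ be a real trigonometric polynomial of degree at most $D$, where $1\le D\le k$, with $\|f\|_0\le M$. Let $u=U(f)$, and suppose that $S=\sum_{|l|\le k}u_le^{ilx}$ satisfies $S\ge c>0$ on $\mathbb R$. If $\mu(y)>k+1$ for some $y\ge0$, then*

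$$\max_{|l-k|\le D}|u_l|\ge\frac{c}{6MD^2}\,e^{-7k-(k+D)(y+1)}.$$

*Proof.* Denote the maximum by $\delta$, and put $E=S'-f'S$. Since $u'=f'u$,

$$E(z)=\sum_{j,l}ijf_ju_l\big(\mathbf 1_{|l+j|\le k}-\mathbf 1_{|l|\le k}\big)e^{i(l+j)z}.$$

Only indices with $\big||l|-k\big|\le D$ and $|l+j|\le k+D$ contribute. Hence

$$|E(z)|\le6MD^2\delta\,e^{(k+D)|\operatorname{Im}z|}.$$

By the Fejér–Riesz factorisation,

$$S(z)=c'\prod_{\nu=1}^m(1-w_\nu e^{iz})(1-\overline{w_\nu}e^{-iz}),\qquad m\le k,\quad|w_\nu|=e^{-\alpha_\nu}<1,$$

where $\log c'=\int\log S\ge\log c$. Let $\psi(t)=\log(1-e^{-|t|})\le0$, so that $\int_{\mathbb R}\psi\,dt=-\pi^2/3$. On both lines $\operatorname{Im}z=\pm t$,

$$\log|S(z)|\ge\log c+\sum_\nu\big(\psi(t-\alpha_\nu)+\psi(t+\alpha_\nu)\big).$$

Averaging over $t$ gives some $t\in(y,y+1)$ for which $|S|\ge ce^{-7k}$ on both lines.

Suppose that the conclusion fails. Then $|S'/S-f'|=|E/S|<1$ on these lines. On $\operatorname{Im}z=-t$, the mean of $f'$ is zero, and the mean of $S'/S$ is $i$ times the number of $\nu$ with $|w_\nu|>e^{-t}$. This number must be zero. Thus all $|w_\nu|<e^{-t}$, and $E/S$ is holomorphic in the strip $|\operatorname{Im}z|\le t$.

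For $j\ge1$, the $j$th coefficient of $E/S$ is then at most $e^{-jt}$ in modulus, while that of $S'/S$ equals $-i\sum_\nu w_\nu^j$. It follows that $j|f_j|\le(k+1)e^{-jt}$ for all $j\geq1$, which contradicts $\mu(y)>k+1$. ∎

## S3. Small values of holomorphic functions

The last lemma is an estimate of Cartan type [10]; see [12] for dimension-free estimates on Euclidean balls. We prove a version in which the loss decreases as the domain of holomorphy grows.

**Lemma S3.** *Let $X\in\mathbb R^n$ have a density $\varphi$ with $\varphi(x/t)\ge\varphi(x)$ for all $t\ge1$. Let $F$ be holomorphic on $\{z\in\mathbb C^n:\|z\|_\infty<r\}$ with $|F|\le B$, for arbitrary $r,B>0$. Let $R\ge16$, $L>0$ and $0<\theta\le1/2$. With probability at least $1-9nL\theta$, the conditions*

$$\|X\|_\infty\le r/R,\qquad\max\big(|F(0)|,|F'(0)X|\big)\ge2Be^{-L}$$

*imply, for an absolute constant $C_0$, that*

$$|F(X)|\ge B\exp\Big(-L-C_0L\,\frac{\log(1/\theta)}{\log R}\Big).\tag{S3.1}$$

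By Definition 2.1, any finite set of coefficients of a random kernel satisfies the hypothesis on $X$.

*Proof.* First let $g$ be holomorphic in $|t|<R$, with $|g|\le B$ and $|g(t_0)|\ge Be^{-L}$ for some $|t_0|\le1$. Put $G(w)=g(t_0+(R-1)w)/B$ for $|w|<1$, and $\delta=\sqrt{3/(R-1)}\le R^{-1/4}$. Points $t\in[1,2]$ correspond to $|w|\le\delta^2$.

By Jensen's formula, the number of zeros $w_1,\dots,w_d$ of $G$ in $|w|\le\delta$ satisfies $d\le4L/\log R\le3L/2$. Let $G_1$ be the quotient of $G$ by their Blaschke product. Then $-\log|G_1|$ is nonnegative and harmonic in $|w|<\delta$, and is at most $L$ at the origin. Harnack's inequality gives $|G_1(w)|\ge e^{-4\delta L}|G_1(0)|$ for $|w|\le\delta^2$.

If $t\in[1,2]$ is at distance at least $\theta$ from the corresponding zeros $t_\nu$ of $g$, then

$$\frac{|w-w_\nu|}{|w_\nu|\,|1-\overline{w_\nu}w|}\ge\frac{|t-t_\nu|}{2(|t-t_\nu|+3)}\ge\frac\theta8.$$

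Hence $|g(t)|\ge Be^{-L-4\delta L}(\theta/8)^d$, which is at least the right-hand side of Equation (S3.1) for a suitable $C_0$. The excluded values of $t$ have total length at most $2d\theta\le3L\theta$.

Now let $\mathcal E\subset\mathbb R^n$ be the set on which the implication fails. If $tx\in\mathcal E$ for some $t\in[1,2]$, then $g(t)=F(tx)$ is holomorphic in $|t|<R$ and $\max(|g(0)|,|g'(0)|)\ge Be^{-L}$. By Cauchy's estimate, a point $t_0$ as above exists. Thus, for every $x$, the set $\{t\in[1,2]:tx\in\mathcal E\}$ has length at most $3L\theta$.

For $1\le t\le1+1/n$,

$$\mathbb P(tX\in\mathcal E)=t^{-n}\int_{\mathcal E}\varphi(x/t)\,dx\ge e^{-1}\,\mathbb P(X\in\mathcal E).$$

Integrating over these $t$ gives $\mathbb P(X\in\mathcal E)\le3enL\theta\le9nL\theta$. ∎
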